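\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\sl Proof.\ }}{\hfill$\Box$\medskip}

\title{Dominance and exclusion in merging with unknown reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Merging with unknown reliability selects the models that minimize the weighted
sum of their distances from $m$ sources for some positive weights. Liberatore
proved that these are the undominated models if the distance takes two values.
The same is shown here for every distance whose values grow by a factor of at
least $m$ from one to the next. For counting distances (nondecreasing functions
of the Hamming distance), with arbitrary alphabets and integrity constraints,
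this condition is also necessary. When it fails, the worst-case number of
models needed to exclude another jumps from one to exactly $m$. The only
exception is an explicit family of codomains with three sources, where the
number is two. The number is also determined for sources that provide several
formulae, under the drastic distance.
\end{abstract}

\section{Introduction}

Several sources grade some scenarios by their unlikeliness, and nothing tells
how much each source deserves to be trusted. Liberatore~\cite{libe-21,libe-22}
proposed to keep every scenario that is best for at least one choice of weights
for the sources. A scenario is then discarded if another dominates it, that is,
if the other is no worse for any source and better for some. His central result
is that nothing else is discarded when the grades take only two values.
Merging by the drastic distance is therefore the disjunction of the maximal
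consistent subsets, or maxcons~\cite[Theorems~1 and~3]{libe-21}.

With more grades, a scenario may be discarded by a group of others, each
beating it for different weights. He gave an example with grades $0,2,3$, and
proved that groups of $m$ suffice for $m$
sources~\cite[Theorems~2 and~4]{libe-21}. He also remarked, without proof, that
dominance is enough for the grades $0,1,2$ with two sources but not with three.
These results do not tell which grades allow for a direct comparison, nor how
large the groups must be for the others.

The grades $0,1,3$ show what happens. Up to three sources, dominance will be
proved to be the only reason for discarding a scenario. A fourth source allows
for the following situation.

\begin{center}
\begin{tabular}{lll}
scenario & grades & weights that make $A$ best \\
 & & if this scenario is removed \\
\hline
$A$   & $[1,1,1,1]$ & \\
$B_1$ & $[3,0,0,0]$ & $[1,3,4,2]$ \\
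$B_2$ & $[0,3,1,0]$ & $[4,1,4,2]$ \\
$B_3$ & $[0,0,3,0]$ & $[2,2,1,1]$ \\
$B_4$ & $[1,1,0,3]$ & $[4,3,4,1]$
\end{tabular}
\end{center}

The average of $B_1,\ldots,B_4$ is $[1,1,1,\frac34]$. Whatever the weights, one
of these four scenarios beats $A$. The last column shows that all four are
needed. The size of the groups goes from one to four, skipping two and three.

This jump is the rule. The size of the groups needed in the worst case is
called the exclusion number. It is determined in this article for every set $C$
of grades and every number $m$ of sources:

\begin{itemize}

\item it is $1$ if $b \geq ma$ for all $a<b$ in $C$;

\item it is $2$ if $m=3$, the two least positive grades are some $c$ and $2c$,
and no other two positive grades have ratio less than four;

\item it is $m$ in all other cases.

\end{itemize}

The grades are nonnegative integers and include zero. In logical terms, these
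numbers are upper bounds for every distance with values in $C$. They are exact
for every counting distance with codomain $C$, if alphabets and integrity
constraints are arbitrary. Liberatore's theorem is the first case for $|C|=2$.
The other results are:

\begin{itemize}

\item in the first case, merging is the disjunction of the maxcons of the
dilations of the formulae; in the other two, merging by a counting distance
cannot be expressed by any binary relation between models;

\item when each source has its own finite set of grades, a single numerical
condition tells whether dominance suffices;

\item when sources provide several formulae, a case left open
in~\cite{libe-21}, the exclusion number for the drastic distance is a simple
function of the sizes of the sources.

\end{itemize}

The sufficiency of $b \geq ma$ comes from a choice of weights that is known in
multiobjective optimization~\cite{glas-etal-10,bazg-etal-22}. The main
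contribution is the exact number for all other sets of grades. The last section
compares it with previous work. Numbered results of Liberatore refer to the
arXiv version~\cite{libe-21}.

\section{Weights and scales}

Alphabets are finite, and the formulae $F_1,\ldots,F_m$ to be merged are
consistent. A distance $d$ maps pairs of models to nonnegative integers, and is
zero exactly on equal models. The distance $d(I,F)$ is the least $d(I,J)$ with
$J \models F$. The distance vector of $I$ is
$D(I)=[d(I,F_1),\ldots,d(I,F_m)]$.

A model $I$ of the integrity constraints $\mu$ is \emph{selected} if some
vector $W$ of positive integers satisfies $W \cdot D(I) \leq W \cdot D(J)$ for
all $J \models \mu$. The selected models form
$\Delta^d_\mu(F_1,\ldots,F_m)$, which is
$\Delta^{d,W_\exists,\cdot}_\mu(F_1,\ldots,F_m)$ in the notation
of~\cite{libe-21}.

Vectors are compared entry by entry. Strict dominance $Y \prec X$ means
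$Y \leq X$ and $Y \neq X$. A model $I$ of $\mu$ is \emph{undominated} if
$D(J) \prec D(I)$ holds for no model $J$ of $\mu$. A vector is \emph{positive}
if all its entries are.

A \emph{scale} is a set of nonnegative integers, finite or not, that contains
zero and at least another element. It is \emph{binary} if it has two elements.

\begin{definition}
A finite set of vectors \emph{excludes} a vector $X$ if, for every vector $W$
of positive integers, it contains some $Y$ with $W \cdot Y < W \cdot X$.

The \emph{exclusion number} $h(C_1,\ldots,C_m)$ of $m$ scales is the least
$h \geq 1$ such that, whenever a finite subset of
$C_1 \times \cdots \times C_m$ excludes a vector of this product, at most $h$
of its elements do. It is written $h(C,m)$ when all scales are equal to $C$.
\end{definition}

A model of $\mu$ is unselected exactly when its distance vector is excluded by
those of the other models of $\mu$. This gives the logical version of the
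definition.

\begin{definition}
The exclusion number $h(d,m)$ of a distance is the least $h \geq 1$ with the
following property. For all alphabets, all $\mu,F_1,\ldots,F_m$ and every
unselected model $I$ of $\mu$, some $\mu' \models \mu$ is satisfied by $I$ and
by at most $h$ other models, and $I \notin \Delta^d_{\mu'}(F_1,\ldots,F_m)$.
\end{definition}

The Hamming distance $dh(I,J)$ is the number of variables on which $I$ and $J$
differ. A \emph{counting distance}~\cite{crei-etal-14} is
$d(I,J)=g(dh(I,J))$, where $g$ is nondecreasing and is zero only at zero. Here
$g$ has integer values and is the same for all alphabets. Its range is the
\emph{codomain} of the distance. The drastic distance is the counting distance
of codomain $\{0,1\}$. Every scale is the codomain of some counting distance.

The two exclusion numbers are linked by the construction
of~\cite[Lemma~6]{libe-21}.

\begin{lemma}
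\label{realize}
If $d$ has values in the scale $C$ then $h(d,m) \leq h(C,m)$. Equality holds if
$d$ is a counting distance with codomain $C$.
\end{lemma}

\begin{proof}
All distance vectors are in $C^m$, which proves the inequality. For the
converse, it suffices to obtain every finite subset of $C^m$ as the distance
vectors of the models of some $\mu$, with one model for each vector.

For each value $c$ occurring in the subset, let $g(k_c)=c$. Let $n \geq 1$
bound all $k_c$. Each $F_i$ is the conjunction of $n$ variables that occur in
no other $F_j$. Since $g$ is nondecreasing, a model that falsifies exactly $k$
variables of $F_i$ is at distance $g(k)$ from it. Every vector of the subset is
therefore the distance vector of some model. One such model is chosen for each,
and $\mu$ is their disjunction.
\end{proof}

Exclusion is dominance by an average. Given $X$ and $Y^1,\ldots,Y^k$, let $M$
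be the $k \times m$ matrix with rows $Y^j-X$. A \emph{certificate} is a real
row vector $\lambda \geq 0$ such that $\lambda M \prec 0$. The following lemma
is standard; in game theory it appears in~\cite{pear-84}.

\begin{lemma}
\label{certificate}
The vectors $Y^1,\ldots,Y^k$ exclude $X$ if and only if a certificate exists.
If so, every positive real vector $W$ satisfies $W \cdot Y^j < W \cdot X$ for
some $j$.
\end{lemma}

\begin{proof}
If $\lambda$ is a certificate and $W$ is positive then $\lambda M W<0$, and
some entry of $MW$ is negative.

Conversely, exclusion implies that the system $MW \geq 0$,
$W \geq [1,\ldots,1]$ has no integer solution. It has no rational solution
either, as denominators can be cleared. Having rational coefficients, it has no
real solution. Farkas' lemma~\cite{schr-86} states that if $Az \geq c$ has no
real solution then $yA=0$ and $yc>0$ for some $y \geq 0$. Here it gives
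$\lambda,\sigma \geq 0$ with $\lambda M+\sigma=0$ and $\sum_i \sigma_i>0$.
Therefore, $\lambda M \prec 0$.
\end{proof}

A single vector excludes $X$ exactly when it strictly dominates $X$. As a
result, $h(d,m)=1$ means that merging always selects exactly the undominated
models. More generally, some of the vectors $Y^j$ exclude $X$ exactly when a
certificate is zero on all the others. A lower bound $h \geq k$ thus follows
from $k$ vectors that have a certificate, but only positive ones.

\section{Dominance}

Two bounds on the exclusion number are proved in this section:

\begin{itemize}
\item it is at most the number of scales that are not binary, or one if all
are;
\item it is one if the values of the scales are far enough apart; for finite
scales the condition is also necessary.
\end{itemize}

The first bound refines~\cite[Theorem~4]{libe-21}. Its proof is the usual one
of Carath\'eodory's theorem, with some care for preserving strict dominance.

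\begin{lemma}
\label{upper}
If exactly $s$ of the scales are not binary then
$h(C_1,\ldots,C_m) \leq \max(1,s)$.
\end{lemma}

\begin{proof}
By contradiction, let $k>\max(1,s)$ vectors exclude $X$ while no proper subset
of them does. All certificates are positive. Let $\lambda$ be one of them.

A column of $M$ from a binary scale cannot have entries of both signs. Since
$\lambda$ is positive and $\lambda M \leq 0$, such a column has no positive
entry. Let $M'$ consist of the other $s$ columns, and let
$Z=\{z \in \mathbb{R}^k \mid zM'=0\}$. The dimension of $Z$ is at least
$k-s \geq 1$.

For every nonzero $z \in Z$, some real $\varepsilon$ makes
$\lambda'=\lambda+\varepsilon z$ nonnegative with a zero entry. This vector
satisfies $\lambda'M'=\lambda M'$, and therefore $\lambda'M \leq 0$. It is a
certificate, and hence a contradiction, as soon as $\lambda'M \neq 0$.

\begin{enumerate}

\item If $\lambda M' \neq 0$, every nonzero $z \in Z$ achieves this.

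\item If $\lambda M'=0$ and $\dim Z \geq 2$, some column from a binary scale
has a negative entry, say in row $j$. Some nonzero $z \in Z$ has $z_j=0$. Then
$\lambda'_j>0$, and the product of $\lambda'$ with that column is negative.

\item If $\lambda M'=0$ and $\dim Z=1$, the rank of $M'$ is $k-1$, which forces
$k-1=s \geq 1$. Therefore, $uM'=[-1,\ldots,-1]$ for some $u$. For a small
$\delta>0$, the vector $\lambda+\delta u$ is a positive certificate that falls
in the first case.

\end{enumerate}

Each case leads to a contradiction.
\end{proof}

The second bound assigns a share to each source. Weights are then chosen so
that being worse for a single source costs at least as much as all shares
together.

\begin{theorem}
\label{shares}
If some positive reals $p_1,\ldots,p_m$ of sum one satisfy $a \leq p_i b$ for
all $i$ and all $a<b$ in $C_i$, then $h(C_1,\ldots,C_m)=1$. The converse holds
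if the scales are finite.
\end{theorem}

\begin{proof}
Given $X$, let $w_i=p_i/X_i$ if $X_i>0$ and $w_i=1$ otherwise. Then
$W \cdot X \leq 1$. A vector $Y$ that does not strictly dominate $X$ either
equals $X$ or has some entry $Y_i>X_i$. In the second case $w_iY_i \geq 1$:
this holds by assumption if $X_i>0$, and because $Y_i$ is an integer if
$X_i=0$. In both cases $W \cdot Y \geq W \cdot X$. By
Lemma~\ref{certificate}, no set of such vectors excludes $X$.

For the converse, let $\rho_i$ be the largest ratio $a/b$ with $a<b$ in $C_i$,
and let $\rho=\sum_i \rho_i$. The shares exist if $\rho<1$, and also if
$\rho=1$ and all $\rho_i$ are positive. It remains to consider $\rho>1$, and
$\rho=1$ with some $\rho_i=0$.

If $\rho_i=0$, let $X_i$ be the positive element of $C_i$. If $\rho_i>0$, let
$\rho_i=a_i/b_i$ with $a_i<b_i$ in $C_i$, let $X_i=a_i$, and let $Y^i$ have
$b_i$ in position $i$ and zero elsewhere. No $Y^i$ dominates $X$. With
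$\lambda_i=\rho_i$, the $i$-th entry of $\lambda M$ is $(1-\rho)a_i$ if
$\rho_i>0$ and $-\rho X_i$ otherwise. In both remaining cases, $\lambda$ is a
certificate.
\end{proof}

A scale is \emph{$m$-separated} if $b \geq ma$ for all its elements $a<b$. The
shares $p_i=1/m$ prove that $h(C,m)=1$ for such a scale. Binary scales are
$m$-separated for every $m$.

\section{Close values}

A scale that is not $m$-separated contains two values with $0<a<b<ma$. This
section shows that the three values $0,a,b$ make $m$ vectors necessary:

\begin{itemize}
\item for every $m$, if $b \neq 2a$;
\item for every $m \geq 4$, if $b=2a$.
\end{itemize}

The constructions are given as systems of inequalities. Let $t=b/a-1$, so that
$0<t<m-1$. The systems have $m$ variables and $m$ inequalities, each of the
form
\[
t \times (\mbox{sum of some variables}) \leq
(\mbox{sum of some other variables}).
\]
Such a system defines one vector for each variable. Its $i$-th entry is $b$ if
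the variable is on the left of the $i$-th inequality, $0$ if it is on the
right, and $a$ if it is absent. With $X=[a,\ldots,a]$, the $i$-th entry of
$\lambda M$ is $a$ times the difference between the two sides. The certificates
are therefore the nonnegative solutions that satisfy some inequality strictly.

The difficulty is to have a solution but none with a zero, whatever $t$ is. The
first construction uses about $t$ variables that bound each other. The others
form a chain that follows the digits of an expansion in base $t$, in the manner
of R\'enyi~\cite{reny-57}.

\begin{lemma}
\label{general}
If $C$ contains $a$ and $b$ with $0<a<b<ma$ and $b \neq 2a$, then $h(C,m)=m$.
\end{lemma}

\begin{proof}
The upper bound is Lemma~\ref{upper}. For the lower bound, let
$q=\lceil t \rceil$ and $l=m-q$. Both are at least one. The variables are
$x_1,\ldots,x_q,y_1,\ldots,y_l$. Remainders $r_k$ and digits $e_k$ are defined
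by
\[
r_1=t-q+1, \qquad
e_k=\lceil t r_k \rceil-1, \qquad
r_{k+1}=t r_k-e_k \qquad (1 \leq k<l).
\]
By induction, $0<r_k \leq 1$ and $0 \leq e_k \leq q-1$. The first $m-1$
inequalities are:
\begin{align}
t x_j &\leq \sum_{i \neq j} x_i + y_1 && (1 \leq j \leq q) \label{core}\\
t y_k &\leq x_1+\cdots+x_{e_k}+y_{k+1} && (1 \leq k<l) \label{chain}
\end{align}
The positive vector $\lambda^*$ given by $x_j=1$ and $y_k=r_k$ satisfies all of
them with equality.

Consider a nonnegative solution of (\ref{core}) and (\ref{chain}) with
$\max_j x_j=1$, and let $\delta_k=y_k-r_k$. Inequality (\ref{core}) for an
index with $x_j=1$ gives $\delta_1 \geq 0$, and $\delta_1 \geq 1$ if some $x_i$
is zero. Inequality (\ref{chain}) gives $y_{k+1} \geq t y_k-e_k$, which is
$\delta_{k+1} \geq t\delta_k$. Two facts follow.

\begin{enumerate}
\item[(a)] All $y_k$ are positive, since $y_k \geq r_k$.
\item[(b)] If some $x_i$ is zero then $q \geq 2$, hence $t>1$ and
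$\delta_l \geq \delta_1 \geq 1$.
\end{enumerate}

The last inequality is chosen so that $\lambda^*$ satisfies it strictly, and so
that no nonzero nonnegative solution of the whole system has a zero $x_i$. By
(a) and scaling, all certificates are then positive.

\medskip\noindent
\emph{First case: $t$ is not an integer.} Let $e_l=\lfloor t r_l \rfloor+1$.
Since $t r_l \leq t<q$, it holds $e_l \leq q$. The last inequality is
\[
t y_l \leq x_1+\cdots+x_{e_l}.
\]
It holds strictly for $\lambda^*$. If all $x_j$ are zero in a nonnegative
solution then $y_l=0$, and (\ref{chain}) makes all $y_k$ zero. Otherwise, the
solution can be scaled to $\max_j x_j=1$. If some $x_i$ were zero, (b) would
give $t y_l \geq t r_l+t > t r_l+1 \geq e_l$, which violates the last
inequality.

\medskip\noindent
\emph{Second case: $t$ is an integer.} Since $b \neq 2a$, it holds
$2 \leq t \leq m-2$. Therefore, $q=t$ and $l \geq 2$, and all remainders are
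equal to one. The last inequality is
\[
t y_l \leq x_1+\cdots+x_q+y_1.
\]
It has the required form because $l \geq 2$, and it holds strictly for
$\lambda^*$. If all $x_j$ are zero in a nonnegative solution, adding it to the
inequalities (\ref{chain}) gives $t \sum_k y_k \leq \sum_k y_k$, and all $y_k$
are zero. Otherwise, the solution can be scaled to $\max_j x_j=1$. If some
$x_i$ were zero, (b) would give $y_l \geq y_1 \geq 2$. The last inequality
would give $t y_l \leq t-1+y_1 \leq t-1+y_l$, and so $y_l \leq 1$, a
contradiction.
\end{proof}

The example in the introduction is the second case for $t=2$ and $m=4$. The
value $t=1$ requires an inequality with two variables on its left.

\begin{lemma}
\label{double}
If $C$ contains $a>0$ and $2a$, then $h(C,m)=m$ for every $m \geq 4$.
\end{lemma}

\begin{proof}
The upper bound is again Lemma~\ref{upper}. The variables are
$u_1,\ldots,u_{m-1},v$ and the $m$ inequalities are:
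\[
u_1 \leq u_2 \leq \cdots \leq u_{m-1}, \qquad
u_2+u_{m-1} \leq u_1+v, \qquad
v \leq u_1+u_2.
\]
They have the required form because $m-1>2$. Setting all variables to one
satisfies them, the last strictly.

The sum of the last two inequalities is $u_{m-1} \leq 2u_1$. In a nonnegative
solution, $u_1=0$ therefore makes all $u_j$ zero, and $v$ as well. If $u_1>0$,
all $u_j$ are positive and $v \geq u_2+u_{m-1}-u_1>0$. All certificates are
thus positive.
\end{proof}

\section{Three sources}

The case left is $m=3$ with $b=2a$. Here the answer depends on the rest of the
scale:

\begin{itemize}
\item a smaller positive value, or two values with ratio between two and four,
make three vectors necessary;
\item on the remaining scales two vectors suffice.
\end{itemize}

\begin{lemma}
\label{three}
Let $a>0$.
\begin{enumerate}
\item If $C$ contains $a$, $2a$ and some $c$ with $0<c<a$, then $h(C,3)=3$.
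\item If $C_1$ and $C_2$ contain $a$ and $2a$, and $C_3$ contains $a'$ and $b'$
with $2a'<b'<4a'$, then $h(C_1,C_2,C_3)=3$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{upper}, only the lower bounds are to be proved.

For the first claim, let $X=[a,a,a]$. The other vectors are $[2a,0,c]$,
$[c,2a,0]$ and $[0,c,2a]$. Since $2a+c<3a$, the vector $[1,1,1]$ is a
certificate. If a certificate has a zero, by cyclic symmetry it may be assumed
to be $\lambda_3$. The first two columns give $a\lambda_1 \leq (a-c)\lambda_2$
and $\lambda_2 \leq \lambda_1$. They imply $\lambda=0$, which is not a
certificate.

For the second claim, let $X=[a,a,a']$. The other vectors are $[2a,a,0]$,
$[0,2a,0]$ and $[0,0,b']$. With $t=b'/a'-1$, so that $1<t<3$, the condition
$\lambda M \leq 0$ is
\[
\lambda_1 \leq \lambda_2+\lambda_3, \qquad
\lambda_2 \leq \lambda_3, \qquad
t\lambda_3 \leq \lambda_1+\lambda_2.
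\]
The vector $[2,1,1]$ is a certificate. In a nonnegative solution,
$\lambda_3=0$ implies $\lambda=0$. If $\lambda_1$ or $\lambda_2$ is zero, the
other is at most $\lambda_3$. The last inequality then gives
$t\lambda_3 \leq \lambda_3$, and again $\lambda=0$.
\end{proof}

\begin{definition}
A scale with least positive element $c$ is \emph{exceptional} if it contains
$2c$, and $(c,2c)$ is its only pair of elements $(a,b)$ with $0<a<b<4a$.
\end{definition}

For example, $\{0,1,2\}$ and $\{0,1,2,8\}$ are exceptional, while
$\{0,1,2,7\}$ is not.

\begin{lemma}
\label{exceptional}
If $C$ is exceptional then $h(C,3)=2$.
\end{lemma}

\begin{proof}
The vectors $[2c,0,0]$ and $[0,2c,0]$ exclude $[c,c,c]$ with certificate
$[1,1]$, but neither dominates it. This proves $h(C,3) \geq 2$. By
Lemma~\ref{upper}, it remains to refute the assumption that three vectors
exclude some $X$ while no two of them do.

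Under this assumption, a certificate $\lambda^0$ exists and all certificates
are positive. The $3 \times 3$ matrix $M$ is nonsingular. Otherwise, $zM=0$ for
some $z \neq 0$, and some $\lambda^0+\varepsilon z$ would be a certificate with
a zero entry. Moreover:
\begin{equation}
\label{positive}
\mbox{every nonzero real vector $\lambda$ with $\lambda M \leq 0$ is positive.}
\end{equation}
Indeed, $\lambda M \prec 0$ by nonsingularity, and so $\nu M \prec 0$ for every
$\nu$ in the segment from $\lambda^0$ to $\lambda$. If $\lambda$ were not
positive, this segment would contain a nonnegative vector with a zero entry,
which would be a certificate.

By (\ref{positive}) applied to the unit vectors, every row of $M$ has a
positive entry. By (\ref{positive}) applied to the rows of $-M^{-1}$, every two
columns of $M$ are orthogonal to a common positive vector. In particular, every
column has entries of both signs, and $X$ is positive.

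Column $i$ can now be divided by $X_i$ without affecting any of these
properties. All entries become at least $-1$. Since $C$ is exceptional, each
positive entry is either $1$ or at least $3$. A column containing $1$ has
$X_i=c$, so that its only possible negative entry is $-1$.

\medskip\noindent
\emph{First case: no entry is at least $3$.} Every column contains $1$, and all
entries are in $\{-1,0,1\}$. Orthogonality to a column is an equation of the
form $\lambda_i=\lambda_j$ or $\lambda_i=\lambda_j+\lambda_k$, with distinct
indices. The three equations are linearly independent, and every two of them
have a common positive solution.

Two different equations of the second form have no common positive solution.
Three of the first form are not independent. Therefore, exactly one is of the
second form, say $\lambda_1=\lambda_2+\lambda_3$. The other two are different,
so one of them is $\lambda_1=\lambda_2$ or $\lambda_1=\lambda_3$. Neither has a
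positive solution in common with $\lambda_1=\lambda_2+\lambda_3$, a
contradiction.

\medskip\noindent
\emph{Second case: some entry is at least $3$,} say in the third row. By
nonsingularity and (\ref{positive}), some positive $\lambda$ of sum one makes
all three entries of $\lambda M$ negative. A positive entry $\theta$ in row $j$
implies $\theta\lambda_j-(1-\lambda_j)<0$, that is, $\lambda_j<1/(\theta+1)$.
As a result, all $\lambda_j$ are less than $\frac12$ and $\lambda_3<\frac14$.
Hence $\lambda_1$ and $\lambda_2$ are greater than $\frac14$, and the positive
entries of the first two rows are all equal to $1$.

A column with $1$ in the first row has a negative entry in the second, since
otherwise its product with $\lambda$ would be at least
$\lambda_1-\lambda_3>0$. This entry is $-1$. The same holds with the two rows
swapped. Therefore, $[1,1,0]M \leq 0$, contrary to (\ref{positive}).
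\end{proof}

\section{One model or $m$}

The previous lemmas cover all scales. They combine into the main result.

\begin{theorem}
\label{main}
For every scale $C$ and every $m \geq 1$,
\[
h(C,m)=
\begin{cases}
1 & \mbox{if $C$ is $m$-separated,}\\
2 & \mbox{if $m=3$ and $C$ is exceptional,}\\
m & \mbox{otherwise.}
\end{cases}
\]
This number bounds $h(d,m)$ for every distance $d$ with values in $C$. It
equals $h(d,m)$ for every counting distance with codomain $C$.
\end{theorem}

\begin{proof}
The first case is Theorem~\ref{shares} and the second is
Lemma~\ref{exceptional}. In the third, $C$ contains some pair with $0<a<b<ma$.
If one such pair has $b \neq 2a$, Lemma~\ref{general} applies. Otherwise, all
of them have $b=2a$, which implies $m \geq 3$. Lemma~\ref{double} applies if
$m \geq 4$.

Let $m=3$. If some pair of ratio two does not start at the least positive
element of $C$, the first part of Lemma~\ref{three} applies. Otherwise,
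$(a,2a)$ is the only pair of ratio two, $a$ is the least positive element, and
no pair of positive elements has a smaller ratio. Since $C$ is not exceptional,
it contains $a'$ and $b'$ with $2a'<b'<4a'$. The second part of
Lemma~\ref{three} applies.

The claims about distances follow from Lemma~\ref{realize}.
\end{proof}

The link between merging and maxcons extends to the whole first case. The
\emph{dilation} $F^c$ is a formula whose models are those at distance at most
$c$ from $F$~\cite{bloc-lang-02}. The dilations of $F_1,\ldots,F_m$ are the
formulae $F_i^c$ with $c \in C$; up to equivalence they are finitely many. A
maxcon of them consists of $\mu$ and a maximal subset of them that is
consistent with $\mu$.

\begin{corollary}
\label{maxcons}
The following conditions are equivalent for a counting distance $d$ with
codomain $C$ and a number $m \geq 1$. The first implies the others for every
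distance with values in $C$.
\begin{enumerate}
\item $C$ is $m$-separated.
\item For all $\mu,F_1,\ldots,F_m$, the selected models are the undominated
models.
\item For all $\mu,F_1,\ldots,F_m$, the selected models are the models of the
disjunction of the maxcons of the dilations of $F_1,\ldots,F_m$.
\item For all $F_1,\ldots,F_m$ there is a binary relation $R$ between models
such that, for every $\mu$, a model $I$ of $\mu$ is selected if and only if
$J \mathrel{R} I$ holds for no model $J$ of $\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
The second condition is $h(d,m)=1$. Its relation with the first is given by
Theorem~\ref{main}.

If $D(J) \leq D(I)$ then $J$ satisfies every dilation that $I$ satisfies. The
converse follows by taking $c=d(I,F_i)$ for each $i$. The undominated models
are therefore the models of $\mu$ that satisfy a maximal set of dilations.
These are the models of the maxcons~\cite[Lemma~5]{libe-21}. The second and
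third conditions are thus equivalent.

The second condition implies the fourth, with strict dominance as $R$.
Conversely, if a model $I$ of $\mu$ is not selected then $J \mathrel{R} I$ for
some model $J$ of $\mu$. Then $I$ is not selected under the constraints
satisfied only by $I$ and $J$. This proves $h(d,m)=1$.
\end{proof}

For the drastic distance, $F^0$ is $F$ and $F^1$ is a tautology. The third
condition is then Liberatore's theorem on maxcons. The corollary also shows how
special this distance is.

\begin{itemize}

\item Only binary scales are $m$-separated for all $m$. Among the counting
distances, only the multiples of the drastic distance satisfy the four
conditions for every number of sources.

\item A counting distance that obeys the triangle inequality has
$g(k+1) \leq g(k)+g(1) \leq 2g(k)$ for $k \geq 1$. If it satisfies the four
conditions for even one $m \geq 3$, it is a multiple of the drastic distance.

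\item The Hamming distance has exclusion number $m$. Yet, for $m \geq 2$, its
undominated models are exactly those selected by the counting distance with
$g(k)=m^{k-1}$ for $k \geq 1$. No strictly increasing $g$ with a smaller value
at some $k$ achieves this on all alphabets, since separation forces
$g(k) \geq m^{k-1}$.

\end{itemize}

\section{Sources with several formulae}

A source may provide a set $S_i$ of $k_i \geq 1$ consistent formulae, all
sharing the weight $w_i$. The cost of a model is then
$\sum_i w_i \sum_{F \in S_i} d(I,F)$, as in~\cite{koni-etal-04,libe-21}.
Liberatore showed that the drastic distance no longer gives the maxcons in this
setting, and left its characterization open.

With the drastic distance, the $i$-th entry of the distance vector counts the
formulae of $S_i$ that the model falsifies. Its scale is
$C_i=\{0,\ldots,k_i\}$. If each $S_i$ consists of $k_i$ variables that occur in
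no other source, every vector of $C_1 \times \cdots \times C_m$ is the distance
vector of some model. As in Lemma~\ref{realize}, the worst-case number of
models needed to exclude another is therefore $h(C_1,\ldots,C_m)$.

\begin{theorem}
\label{sources}
Let $m$ sources provide $k_1,\ldots,k_m$ formulae, and let $s$ of them provide
more than one. With the drastic distance and arbitrary integrity constraints,
the exclusion number is $m-1$ if $m \in \{2,3\}$ and all $k_i$ are equal to
two. It is $\max(1,s)$ otherwise.
\end{theorem}

\begin{proof}
If $m \in \{2,3\}$ and all $k_i$ are equal to two, the claim is
Theorem~\ref{main} for $C=\{0,1,2\}$. In the other cases the upper bound is
Lemma~\ref{upper}, and the lower bound is only needed for $s \geq 2$. The
sources are sorted so that $k_1 \geq \cdots \geq k_m$.

If $s<m$, let $X=[1,\ldots,1]$. For $1 \leq j \leq s$, the vector $Y^j$ has $2$
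in position $j$, has $0$ in the next position in the cyclic order of
$1,\ldots,s$, and has $1$ in the rest of the first $s$ positions. Its last
$m-s$ entries are zero. The first $s$ columns require
$\lambda_j \leq \lambda_{j-1}$ cyclically, so that all $\lambda_j$ are equal.
The other columns are negative. Certificates exist and are all positive.

If $s=m \geq 4$, all scales contain $\{0,1,2\}$, and the vectors of
Lemma~\ref{double} can be used. If $s=m=3$ then $k_1 \geq 3$. The second part
of Lemma~\ref{three} applies with $a=a'=1$ and $b'=3$, after moving the first
source to the last place. If $s=m=2$ then $k_1 \geq 3$ and $k_2 \geq 2$. The
shares of Theorem~\ref{shares} would need $p_1 \geq \frac23$ and
$p_2 \geq \frac12$, so the exclusion number is not one.
\end{proof}

In particular, dominance between the numbers of falsified formulae describes
merging in exactly two situations. Either at most one source provides more than
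one formula, or the sources are two and provide two formulae each.

\section{Conclusions}

What reduces merging with unknown reliability to dominance is the ratio between
the values of the distance, compared with the number of sources. Binary
codomains are the case where no two positive values exist. For counting
distances, the reduction fails completely once two positive values have ratio
less than $m$: some model is excluded by $m$ others and by no fewer. The
exceptional scales with three sources are the only intermediate case.

\medskip

Some questions remain. The lower bounds use integrity constraints and as many
variables as needed; the exclusion number on a fixed alphabet may be smaller.
For distances that are not counting distances, Theorem~\ref{main} is only an
upper bound. When sources have different finite scales, Theorem~\ref{shares}
tells whether the exclusion number is one, but its value is not determined for
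all combinations of scales.

\medskip

The closest work is Liberatore's~\cite{libe-21}. Theorem~\ref{main} contains
its theorem on binary codomains, its ternary counterexample and its remark on
$\{0,1,2\}$, and tells for each codomain whether its bound of $m$ models is
attained. Corollary~\ref{maxcons} extends its theorem on maxcons. It also
extends its Theorem~6, that no preorder expresses merging by the Hamming
distance, to all counting distances whose codomain is not $m$-separated.
Benferhat, Lagrue and Rossit~\cite{benf-etal-14} merge ranked bases whose
scales are not commensurable. They select models by a single ordering, which
Corollary~\ref{maxcons} shows is not possible in general here.

In multiobjective optimization, selected models are called supported solutions.
Weights inversely proportional to the values of a solution approximate it
within a factor $m$. This follows from the work of Gla{\ss}er et
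al.~\cite{glas-etal-10}, and was refined and proved tight by Bazgan et
al.~\cite[Section~3]{bazg-etal-22}. The first half of Theorem~\ref{shares}
adapts these weights to zero values and unequal shares. B\"using et
al.~\cite{busi-etal-12} similarly reach all undominated solutions by raising
bounded integer objectives to a large enough power. These results are about
which solutions the weights reach. They do not count the solutions needed to
exclude another.

In game theory, exclusion is weak dominance by a mixed strategy~\cite{pear-84}.
For strict dominance, Long~\cite{long-24} proved that mixtures of $m$
strategies suffice against $m$ strategies of the opponent, and that this bound
is tight when payoffs can be chosen freely. In Lemmas~\ref{general}
and~\ref{double} the values are instead prescribed, are only three, and their
ratio may be anywhere below $m$. Lemma~\ref{exceptional} shows that prescribing
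them can change the answer even when dominance alone is not enough.

\end{document}
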